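# Approximation in $L^p$ by One Function with Its Translations and Scalar Dilations

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $g\in L^p(\mathbb R^2)$, $1<p<2$, we determine the closed span of the functions $g(ax+b)$ with $a$ scalar. It is governed, up to sets of capacity zero, by the directions in which the projections of $g$ vanish. As an application we find a group of matrices with which every nonzero function generates $L^p(\mathbb R^2)$, $1<p<\infty$, exactly when $p\ne2$. In dimension three and higher, the zeros of the Fourier transform do not determine the span.

**Key Words:** Translation, Dilation, Neural network, Capacity, Spectral synthesis, Fuchsian group

**AMS Subject Classification:** 41A30, 43A45, 31C15, 30F35

## 1 Introduction and Notations

Harasymiv [2] proved that if $1<p<\infty$ and $0\ne g\in L^p(\mathbb R^n)$, then the functions $g(Ax+b)$, with $A$ nonsingular and diagonal, span $L^p(\mathbb R^n)$. Jiang and Guo [1] gave another proof and used the theorem to approximate nonlinear functionals and operators. Pinkus [3] treated the same system in $C(\mathbb R^n)$.

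In a radial basis network the diagonal entries of $A$ are equal, and then $g\neq0$ is no longer enough. A nonzero integral is sufficient (Park and Sandberg [4]; for more general spaces, Feichtinger and Gumber [6]). The case $p=2$ is accessible through Plancherel's theorem [4], [5], and Aleksandrov [7] studied the invariant subspaces for $p<1$. For $1<p<2$ one might expect no exact answer. Indeed, for translations alone Beurling [8] gave a sufficient condition on the zeros of $\hat g$, but Lev and Olevskii [9] disproved Wiener's conjecture that these zeros decide completeness.

What do the translates and scalar dilates of $g$ span? And if a group of matrices makes every nonzero function complete in one $L^p$, must it do so in the others, as the diagonal group does? Section 2 answers the first question in the plane, where the analogue of Wiener's conjecture turns out to be true without any extra assumption on $g$. Section 3 answers the second question negatively. Section 4 shows that the description of Section 2 fails in every higher dimension. I know of no earlier form of these three results.

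We write $1/p+1/q=1$, $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, and
$$f^a_b(x)=f(ax+b),\qquad a\in\mathbb R\setminus\{0\},\ b\in\mathbb R^n .$$
Unlike in [1], $a$ is a scalar. The closed span of all $f^a_b$ in $L^p$ is $T[f]$. A closed subspace is *invariant* if it contains $T[f]$ whenever it contains $f$. Functions are complex valued; for real $f,g$, the relation $f\in T[g]$ is unchanged if only real coefficients are allowed.

Let $\mathbb P=S^1/\{\pm1\}$ be the circle of directions in the plane. For $1<p<2$ put $s=2/p-1\in(0,1)$, and let $W=W^{s,p}(\mathbb P)$, where
$$[u]_I^p=\iint_{I\times I}\frac{|u(\theta)-u(\theta')|^p}{|\theta-\theta'|^{3-p}}\,d\theta\, d\theta',\qquad \|u\|_W^p=\|u\|_p^p+[u]_{\mathbb P}^p .$$
The capacity of $F\subset\mathbb P$ is the infimum of $\|e\|_W^p$ over the $e\ge0$ with $e\ge1$ on a neighbourhood of $F$. Sets of capacity zero are *polar*, and *q.e.* means outside a polar set. We use the following standard facts [10, Chapters 4–6], [11].

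**(W1)** $W$ is separable and reflexive. Its norm is equivalent to the infimum, over all decompositions $u=\sum_{j\ge0}v_j$, of the $\ell^p$ norm of the sequence $2^{js}(\|v_j\|_p+2^{-j}\|v_j'\|_p)$.

**(W2)** Every $u\in W$ has Lebesgue points q.e., and we always use its Lebesgue values. Its restriction to the complement of some open set of arbitrarily small capacity is continuous. A sequence converging in $W$ has a subsequence converging q.e.

**(W3)** Capacity is countably subadditive. A set of $(p-1)$-dimensional Hausdorff measure zero is polar, and a polar set has dimension at most $p-1$.

Finally, put $k_0(t)=(1+t^2)^{-1}$. For $f\in L^p(\mathbb R^2)$ let $P_\theta f(t)=\int f(t\theta+r\theta^\perp)\,dr$ and
$$Z(f)=\Big\{\theta\in\mathbb P:\ \int|f(x)|k_0(x\cdot\theta)\,dx<\infty\ \text{ and }\ P_\theta f=0\text{ a.e.}\Big\}.$$
Note that $Z(f(A\cdot+b))=A^TZ(f)$ for nonsingular $A$. If $f$ is integrable, $Z(f)$ is the set of lines through the origin on which $\hat f$ vanishes identically.

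## 2 Approximating Functions in the Plane

**Theorem 2.1** *Let $1<p<2$.*

1. *For $f,g\in L^p(\mathbb R^2)$, we have $f\in T[g]$ if and only if $Z(g)\setminus Z(f)$ is polar. In particular, $T[g]=L^p(\mathbb R^2)$ if and only if $Z(g)$ is polar.*
2. *Every invariant subspace of $L^p(\mathbb R^2)$ has the form $T[g]$. Up to polar sets, the sets $Z(g)$ are exactly the zero sets of functions in $W$.*

Thus $g$ generates $L^p$ if $\dim Z(g)<p-1$, and does not if $\dim Z(g)>p-1$. Taking annihilators gives all invariant subspaces for exponents greater than $2$.

The proof moves the problem to $W$, where functions can be truncated. Fix an even $\psi\in C_c^\infty(\mathbb R)$ that is positive for $1<|r|<2$ and zero elsewhere. Put $k(t)=\int e^{irt}\psi(r)\,dr$ and
$$Rf(\theta)=\int_{\mathbb R^2}f(x)k(x\cdot\theta)\,dx,\qquad Eu(x)=\int_{\mathbb P}u(\theta)k(x\cdot\theta)\,d\theta .$$
Define $R_0$ like $R$, with $k_0$ in place of $k$. For related estimates of Radon transforms on small sets of directions, see Oberlin [12].

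**Lemma 2.2** *The operators $R,R_0:L^p(\mathbb R^2)\to W$ and $E:W\to L^p(\mathbb R^2)$ are bounded. The integrals defining $Rf$ and $R_0f$ converge absolutely, and give the Lebesgue values, q.e.*

**Proof** Let $A_0$ be the unit disc and $A_j=\{2^{j-1}<|x|\le2^j\}$. Then
$$\sup_{x\in A_j}\int_{\mathbb P}k_0(x\cdot\theta)\,d\theta\le C2^{-j},\qquad \sup_\theta\int_{A_j}k_0(x\cdot\theta)\,dx\le C2^j .$$
By Schur's test, the kernel $k_0(x\cdot\theta)$ has norm at most $C2^{-js}$ from $L^p(A_j)$ to $L^p(\mathbb P)$, and at most $C2^{js}$ in the other direction.

The functions $k,k',k_0'$ are $O(k_0)$. Hence $v_j=R(f1_{A_j})$ satisfies
$$\|v_j\|_p+2^{-j}\|v_j'\|_p\le C2^{-js}\|f1_{A_j}\|_p,$$
and likewise for $R_0$. By (W1) both operators are bounded. The partial sums of $\sum v_j$ are continuous and converge in $W$. Applying (W2), first to $R_0|f|$, gives the last assertion.

Write $k=k_1'$ with $k_1$ a Schwartz function. Integrating by parts with the identity
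$$|x|^2k(x\cdot\theta)=(x\cdot\theta)^2k(x\cdot\theta)+(x\cdot\theta^\perp)\,\partial_\theta[k_1(x\cdot\theta)],$$
we get $|Ev(x)|\le C(1+|x|)^{-1}\int(|v|+|v'|)k_0(x\cdot\theta)\,d\theta$. Together with the direct bound, this yields, for all $j,l\ge0$,
$$\|Ev\|_{L^p(A_l)}\le C\min\{2^{(l-j)s},2^{(j-l)(1-s)}\}\;2^{js}(\|v\|_p+2^{-j}\|v'\|_p).$$
By (W1) and Young's inequality for sequences, $E$ is bounded. ∎

Polar coordinates and density give, almost everywhere and with a constant $c>0$,
$$Rf(\theta)=\int_{\mathbb R}\hat f(r\theta)\psi(r)\,dr,\qquad \widehat{Eu}(\xi)=c\,\frac{\psi(|\xi|)}{|\xi|}\,u\Big(\frac{\xi}{|\xi|}\Big).\tag{2.1}$$

**Lemma 2.3** *Up to a polar set, $Z(f)$ is the set of common zeros of the functions $Rf^a_b$ with $a,b$ rational.*

**Proof** Outside a polar set, $P_\theta f\in L^1(k_0\,dt)$ and
$$Rf^a_b(\theta)=a^{-2}\int P_\theta f(t)\,k\Big(\frac{t-b\cdot\theta}{a}\Big)dt$$
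for all rational $a,b$. These numbers vanish if $\theta\in Z(f)$.

Conversely, suppose that they vanish. By continuity the integral vanishes for all $a,b$, so the Fourier transform of $P_\theta f$ is supported at $0$. Thus $P_\theta f$ is a polynomial in $L^1(k_0\,dt)$, that is, a constant $c(\theta)$. The functions $f_m=mf(m\,\cdot)$ have norm $m^{-s}\|f\|_p$, so $R_0f_m\to0$ in $W$. But $R_0f_m(\theta)=\pi c(\theta)$ for q.e. such $\theta$. By (W2), $c(\theta)=0$ q.e. ∎

In particular, by (2.1), if $\hat f$ is continuous then $Z(f)$ is the set of its zero lines through the origin, up to a polar set.

**Lemma 2.4** *Let $M$ be invariant and $J(M)=\{u\in W:Eu\in M\}$. Then $J(M)$ is a closed subspace, stable under multiplication by $C^\infty(\mathbb P)$. Moreover, $f\in M$ if and only if $Rf^a_b\in J(M)$ for all $a,b$.*

**Proof** An invariant subspace is stable under convolution with $L^1$, hence under Fourier multipliers in $C_c^\infty$. With (2.1) and Lemma 2.2, this proves the first assertion. Also
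$$\widehat{ERf}(\xi)=c\int_{1/2\le|t|\le2}\psi(|\xi|)\psi(t|\xi|)\hat f(t\xi)\,dt,$$
so $ER(M)\subset M$. This proves the "only if" part.

Conversely, suppose that $R(T[f])\subset J(M)$. Since $p>1$, smooth frequency cutoffs show that $f$ is a limit of finite sums of dilates of functions $\varphi\in T[f]$, each having its spectrum in a compact subset of a half annulus
$$\Omega=\{1<|\xi|<2,\ \xi\cdot\omega>0\}.$$
It suffices to prove that such a $\varphi$ lies in $M$.

Take $\eta\in C_c^\infty(\Omega)$ equal to $1$ on the spectrum of $\varphi$. Define $F_t$, and $\varphi_j\in T[f]$ for $j=0,1,\dots$, by
$$\hat F_t(\xi)=\eta(\xi)\hat\varphi(t\xi),\qquad \hat\varphi_j(\xi)=|\xi|^j\hat\varphi(\xi)/\psi(|\xi|).$$
By (2.1),
$$\int_{1/2}^2t^j\hat F_t(\xi)\,dt=\eta(\xi)|\xi|^{-j-1}R\varphi_j(\xi/|\xi|).$$
The right side is a $C_c^\infty$ multiple of $\widehat{ER\varphi_j}$. Hence $\int_{1/2}^2t^jF_t\,dt\in M$ for all $j$. The map $t\mapsto F_t$ is continuous into $L^p$, so the Weierstrass and Hahn–Banach theorems give $F_t\in M$ for every $t\in[1/2,2]$. In particular $\varphi=F_1\in M$. ∎

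The second half of the next proof is the truncation argument of potential theory. Compare Stollmann's description [13] of closed order ideals in Dirichlet spaces.

**Lemma 2.5** *Let $J\subset W$ be a closed subspace, stable under multiplication by $C^\infty(\mathbb P)$, and let $u_1,u_2,\dots\in J$. If $v\in W$ vanishes q.e. on the set of common zeros of the $u_i$, then $v\in J$.*

**Proof** We use three inequalities that follow directly from the definition of the norm. Let $w_I$ be the mean of $w$ on a short arc $I$. Let $\chi$ be supported in the middle half of $I$, with $|\chi|\le1$ and $|\chi'|\le C/|I|$. Then
$$\int_I|w-w_I|^p\le|I|^{sp}[w]_I^p,\qquad \|\chi w\|_W^p\le C\Big([w]_I^p+|I|^{-sp}\int_I|w|^p\Big).\tag{2.2}$$
For functions $w_i$ whose supports have bounded overlap,
$$\Big\|\sum w_i\Big\|_W^p\le C\sum\|w_i\|_W^p.\tag{2.3}$$

First suppose that $|v|\le|u|$ for some $u\in J$. Take a smooth partition of unity $\{\chi_I\}$ as above, on arcs of length $h$ with bounded overlap. Since $|v_I|\le|u_I|+|I|^{-1}\int_I|u-u_I|$, there are numbers $c_I$ with
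$$|c_I|\le1,\qquad |v_I-c_Iu_I|\le|I|^{-1}\int_I|u-u_I| .$$
Apply (2.2) to $v-c_Iu$, and then (2.3):
$$\Big\|v-\Big(\sum_Ic_I\chi_I\Big)u\Big\|_W^p\le C\sum_I\big([u]_I^p+[v]_I^p\big).$$
The right side only involves pairs with $|\theta-\theta'|\le h$, so it tends to $0$ with $h$. Hence $v\in J$.

In the general case this allows us to assume $v\ge0$. It also shows that $u=\sum\epsilon_i|u_i|\in J$ for sufficiently small $\epsilon_i>0$. We have $v=0$ q.e. on $\{u=0\}$.

Let $0<\epsilon<1$. By (W2) there are an open set $O$ and $e\ge0$, with $e\ge1$ on $O$ and $\|e\|_W<\epsilon^2$, such that on $\mathbb P\setminus O$ both $u$ and $v$ are continuous and $u=0$ implies $v=0$. The function
$$v_\epsilon=\big(\min(v,1/\epsilon)-\epsilon-e/\epsilon\big)_+$$
is bounded and vanishes off the compact set $\{v\ge\epsilon\}\setminus O$. On this set $u$ has a positive lower bound, so $v_\epsilon\in J$ by the first case. As $\epsilon\to0$, the $v_\epsilon$ are bounded in $W$ and tend to $v$ in $L^p$. They therefore tend weakly to $v$ in $W$, and $v\in J$. ∎

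**Proof of Theorem 2.1** By Lemmas 2.2 and 2.3 and (W2), the functions $f$ for which $Z(g)\setminus Z(f)$ is polar form a closed subspace. It contains every $g^a_b$, hence all of $T[g]$.

Conversely, let $Z(g)\setminus Z(f)$ be polar. Every $Rf^a_b$ then vanishes q.e. on $Z(g)$. By Lemmas 2.3 and 2.4, $Z(g)$ is, up to a polar set, the common zero set of countably many elements of $J(T[g])$. Lemma 2.5 gives $Rf^a_b\in J(T[g])$, and Lemma 2.4 gives $f\in T[g]$. Since $Z(f)$ is empty for a Gaussian $f$, part 1 follows.

By (2.1), $R((Eu)^a_b)$ is a smooth multiple of $u$, and $REu$ is a positive constant times $u$. So $Z(Eu)=\{u=0\}$ up to a polar set. Given an invariant $M$, take a dense sequence $u_i$ in $J(M)$ and put $u=\sum\epsilon_i|u_i|\in J(M)$. Then $T[Eu]\subset M$. Lemma 2.5 gives $J(M)\subset J(T[Eu])$, so $M=T[Eu]$ by Lemma 2.4. If $M=T[g]$, part 1 shows that $Z(g)=Z(Eu)$ up to a polar set. ∎

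The proof of [1, Theorem 3.4] uses only the density of the system formed from $g$. Its networks, with scalar dilations of $g\in L^p(\mathbb R^2)$, therefore approximate all continuous functionals on all compact subsets of $L^q(\mathbb R^2)$ exactly when $Z(g)$ is polar. For necessity, take the compact set $\{0,G\}$, where $G\ne0$ annihilates $T[g]$.

## 3 Approximating with Groups of Dilations

Call a group $H\subset GL_2(\mathbb R)$ *$p$-universal* if, for every nonzero $g\in L^p(\mathbb R^2)$, the functions $g(Ax+b)$ with $A\in H$ and $b\in\mathbb R^2$ span $L^p(\mathbb R^2)$.

For a discrete group $\Gamma\subset PSL_2(\mathbb R)$, let $H_\Gamma$ consist of all nonzero scalar multiples of its matrices. Let $\Gamma$ act on the hyperbolic disc $\mathbb D$. Its critical exponent $\delta(\Gamma)$ is the abscissa of convergence of
$$\sum_{\gamma\in\Gamma}(1-|\gamma0|)^t.\tag{3.1}$$

**Theorem 3.1** *Let $\Gamma$ be a nontrivial normal subgroup of a lattice $\Gamma_0\subset PSL_2(\mathbb R)$, let $\delta=\delta(\Gamma)$, and let $1<p<\infty$.*

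1. *If $\min(p,q)<1+\delta$, then $H_\Gamma$ is $p$-universal.*
2. *Suppose that $\Gamma_0$ is the group of a closed surface and $\Gamma_0/\Gamma$ is free of rank two. Then $0<\delta<1$, and $H_\Gamma$ fails to be $p$-universal exactly when $1+\delta\le p\le1+1/\delta$.*
3. *Suppose that $\Gamma_0$ is generated by $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$, and that $\Gamma=\Gamma_0''$ is its second commutator subgroup. Then $H_\Gamma$ is $p$-universal if and only if $p\ne2$.*

Every closed orientable surface group of genus at least two has a quotient as in part 2.

Identify $\mathbb P$ smoothly with $\partial\mathbb D$ so that the action $\theta\mapsto A^{-T}\theta$ becomes the usual boundary action. Let $\Lambda(\Gamma)$ be the conical limit set, that is, the set of nontangential limit points of the orbit $\Gamma0$. For a lattice its complement is countable. For $\Gamma\lhd\Gamma_0$ as in the theorem, we use four known results.

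- **(F1)** $\dim\Lambda(\Gamma)=\delta(\Gamma)>0$ (Bishop and Jones [14]).
- **(F2)** If $\Gamma_0/\Gamma$ is amenable, then $\delta(\Gamma)=1$ (Roblin [15]). If $\Gamma_0$ is a closed surface group, the converse holds (Brooks [16]).
- **(F3)** If (3.1) diverges at $t=\delta(\Gamma)$, then $\delta(\Gamma)=1$ (Matsuzaki and Yabuki [17, Corollary 4.3]).
- **(F4)** The maximal abelian cover of the thrice punctured sphere is transient (Lyons and McKean [18]). Equivalently, with $\Gamma_0$ as in part 3, the series (3.1) for $\Gamma_0'$ converges at $t=1$.

**Lemma 3.2** *Let $1<p<2$ and let $\Gamma$ be any discrete subgroup of $PSL_2(\mathbb R)$. Let $F$ be a nonpolar set such that $\gamma F\setminus F$ is polar for all $\gamma\in\Gamma$. If $u\in W$ vanishes q.e. on $F$, then it vanishes q.e. on $\Lambda(\Gamma)$.*

**Proof** There is $\omega\in L^1(\mathbb P)$ such that $[u]_I^p\le\int_I\omega$ for all arcs $I$. For an integrable function,
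$$r^{1-p}\int_{|\theta'-\theta|<r}\omega(\theta')\,d\theta'\to0\qquad(r\to0)\tag{3.2}$$
outside a set of $(p-1)$-dimensional measure zero [19, §2.4.3], hence q.e. Let $\theta\in\Lambda(\Gamma)$ be a Lebesgue point of $u$ at which (3.2) holds. We show that $u(\theta)=0$.

Pass to the upper half plane with $\theta=0$. Since $\theta$ is conical, there are $\gamma_m\in\Gamma$ of the form $\gamma_m(z)=r_m\kappa_m(z)$, where $r_m\to0$ and $\kappa_m\to\kappa$ in $PSL_2(\mathbb R)$. For each $L$, (3.2) gives
$$[u(r_m\cdot)]^p_{(-L,L)}=r_m^{1-p}[u]^p_{(-Lr_m,Lr_m)}\to0 .$$
The means of $u(r_m\cdot)$ on $(-L,L)$ tend to $u(\theta)$. By (2.2), $u(r_m\cdot)$ tends to the constant $u(\theta)$ in $W^{s,p}(-L,L)$. Consequently
$$\chi\cdot(u\circ\gamma_m)\to u(\theta)\chi\quad\text{in }W$$
for every smooth $\chi$ vanishing near $\kappa^{-1}(\infty)$.

The functions on the left vanish q.e. on $F$, and so does their limit. Since points are polar and $F$ is not, we can choose $\chi$ equal to $1$ on a nonpolar subset of $F$. Hence $u(\theta)=0$. ∎

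**Proof of Theorem 3.1** A group is $p$-universal exactly when $L^p$ has no nontrivial closed subspace stable under it and under translations. By taking annihilators we may assume $p\le2$.

*Part 1.* Here $p<2$. Let $M\ne L^p$ be stable under $H_\Gamma$ and translations. By the proof of Theorem 2.1, $M=T[Eu]$ for some $u\in W$, and $F=\{u=0\}$ is nonpolar. For $A\in H_\Gamma$ we have $(Eu)(A\cdot)\in M$, so $F\setminus A^TF$ is polar. By Lemma 3.2, $u=0$ q.e. on $\Lambda(\Gamma)$.

This set has dimension $\delta>p-1$, so it is nonpolar. It is $\Gamma_0$-invariant because $\Gamma$ is normal. Apply Lemma 3.2 again, now to the group $\Gamma_0$ and the set $\Lambda(\Gamma)$. We get $u=0$ q.e. on $\Lambda(\Gamma_0)$. Thus $u=0$ and $M=\{0\}$.

*Part 2.* By (F1)–(F3), $0<\delta<1$ and (3.1) converges at $t=\delta$. Let $1+\delta\le p<2$. We construct a nonconstant $\Gamma$-invariant function in $W$.

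Let $\pi:\Gamma_0\to Q$ be the quotient map, and let $x,y$ be free generators of $Q$. Choose $0\le\rho\in C_c^\infty(\mathbb D)$ with $\sum_{\gamma\in\Gamma_0}\rho\circ\gamma^{-1}=1$. For $B\subset Q$ put
$$\Phi_B=\sum_{\pi(\gamma)\in B}\rho\circ\gamma^{-1}.$$
Then $0\le\Phi_B\le1$, the hyperbolic gradient of $\Phi_B$ is bounded, and $\Phi_{\pi(\gamma)B}=\Phi_B\circ\gamma^{-1}$.

Let $B=B_l$ be the set of reduced words beginning with the letter $l\in\{x^{\pm1},y^{\pm1}\}$. For a finite set $S\subset Q$, only finitely many translates $wS$ meet both $B$ and its complement. Hence the gradient of $\Phi_B$ is supported within a bounded hyperbolic distance of $\Gamma0$. It follows that $\Phi_B$ has a nontangential limit $u_l$ at every point outside the null set $\Lambda(\Gamma)$. The function $u_l$ is $\Gamma$-invariant.

For $\zeta\in\partial\mathbb D$ put
$$v_j(\zeta)=\Phi_B((1-2^{-j-1})\zeta)-\Phi_B((1-2^{-j})\zeta).$$
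Then $|v_j|\le1$ and $|v_j'|\le C2^j$. The support of $v_j$ has measure at most $Cn_j2^{-j}$, where $n_j$ counts the $\gamma\in\Gamma$ with $C^{-1}\le2^j(1-|\gamma0|)\le C$. Since $sp=2-p$,
$$\sum_j2^{jsp}\big(\|v_j\|_p+2^{-j}\|v_j'\|_p\big)^p\le C\sum_jn_j2^{-j(p-1)}<\infty .$$
By (W1), $u_l=\Phi_B(0)+\sum v_j$ belongs to $W$.

The four functions $u_l$ have sum at most $1$. If all were constant, the partitions
$$Q=B_x\sqcup xB_{x^{-1}}=B_y\sqcup yB_{y^{-1}}$$
would make their sum equal to $2$. So some $u_l$ is not constant. For a suitable $c$, the function $v=(u_l-c)_+\in W$ is nonzero and vanishes on a $\Gamma$-invariant set $F$ of positive measure. Put
$$M=\{f\in L^p:\ \hat f(\xi)=0\text{ for a.e. }\xi\text{ with }\xi/|\xi|\in F\}.\tag{3.3}$$
This subspace is closed by the Hausdorff–Young inequality. It is proper, stable under $H_\Gamma$ and translations, and contains $Ev\ne0$. The same $F$ gives a nontrivial stable subspace of $L^2$. Together with part 1, this proves part 2.

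*Part 3.* The quotient $\Gamma_0/\Gamma$ is solvable, so $\delta=1$ by (F2), and part 1 applies to every $p\ne2$.

For $p=2$ we use a classical construction; compare the solvable covers of Lyons and Sullivan [20]. By (F4) there is a Blaschke product $\mathcal B$ whose zero set is the $\Gamma_0'$-orbit of $0$. Its modulus is $\Gamma_0'$-invariant, so $\mathcal B\circ\gamma=\chi(\gamma)\mathcal B$ for a character $\chi$ of $\Gamma_0'$. Hence $\mathcal B$ is $\Gamma$-invariant. Its boundary function is not constant, so there is a $\Gamma$-invariant set $F$ such that $F$ and its complement both have positive measure. Then (3.3) is a nontrivial stable subspace of $L^2$. ∎

## 4 Approximating Functions in Higher Dimensions

By Section 2, two functions in $L^p(\mathbb R^2)$, $1<p<2$, whose Fourier transforms are continuous and have the same zeros generate the same subspace. This is false in higher dimensions.

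**Theorem 4.1** *Let $n\ge3$ and $1<p<2$. There are real $f,g\in L^p(\mathbb R^n)$ whose Fourier transforms are continuous, compactly supported and have the same zeros, such that $f\notin T[g]$.*

The function $\hat f$ will be built from a difference of functions of separate variables, an idea from Varopoulos's tensor algebras [21]. The separating functional will be a limit of Stieltjes sums, in the manner of Young [22].

For $D\in C_c^\infty((-1,1)^d)$, $d=1,2$, put
$$UD(x,y)=\int D(t)\,k(x\cdot t+y)\,dt,\qquad \|D\|_*=\|UD\|_{L^q(\mathbb R^{d}\times\mathbb R)} .$$
Then $UD$ is a Schwartz function with spectrum in $\{(rt,r):1\le|r|\le2,\ t\in\operatorname{supp}D\}$. We regard $t\in\mathbb R$ as the direction of $(t,1)$, so that $C_c^\infty(-1,1)\subset W$.

**Lemma 4.2** *Let $O\subset(-1,1)$ be open, let $\alpha\in C_c^\infty(O)$ be a probability density, and let $\lambda>0$. For large $N$ there are probability densities $\alpha_N^0,\alpha_N^1$ and a function $0\le\chi_N\le1$, all in $C_c^\infty(O)$, such that for $\nu=0,1$:*

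1. *$\chi_N=\nu$ near $\operatorname{supp}\alpha_N^\nu$, and $\|\chi_N\|_W\le C/\lambda$;*
2. *$\alpha_N^\nu\to\alpha$ weakly as measures;*
3. *for every $B\in C_c^\infty(-1,1)$,*
$$\limsup_{N\to\infty}\|\alpha_N^\nu-\alpha\|_*\le C\lambda,\qquad \limsup_{N\to\infty}\|(\alpha_N^\nu-\alpha)\otimes B\|_*\le C\lambda\|B\|_* .$$

*The constant $C$ depends only on $p$ and $k$.*

**Proof** For $0\le j<N$, choose $t_j^\nu\in\operatorname{supp}\alpha$ at which the distribution function of $\alpha$ equals $(3j+1+\nu)/(3N)$. These $2N$ points are $c_\alpha/N$-separated for some $c_\alpha>0$. Put $\tau=\lambda^{-q}N^{1-q}$. Then $N\tau^{p-1}=\lambda^{-p}$, and $N\tau\to0$ because $q>2$.

Fix a smooth probability density $\rho$ supported in $[-1,1]$, and a test function $0\le\chi\le1$ equal to $1$ on $[-2,2]$. Set
$$\alpha_N^\nu(t)=\frac1{N\tau}\sum_j\rho\Big(\frac{t-t_j^\nu}\tau\Big),\qquad \chi_N(t)=\sum_j\chi\Big(\frac{t-t_j^1}\tau\Big).$$
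By (2.2) and (2.3), $\|\chi_N\|_W^p\le CN\tau^{p-1}$, and 1 follows. The primitive of $\alpha_N^\nu-\alpha$ is supported in $(-1,1)$ and bounded by $2/N$, which gives 2.

We prove the second inequality in 3. Put $b=UB$, a function of $(x_2,y)$. The norms $\|\cdot\|_q$ below refer to these two variables. For any $A$,
$$U(A\otimes B)(x_1,x_2,y)=\int A(t)\,b(x_2,y+x_1t)\,dt .$$
For $A=\alpha_N^\nu-\alpha$, integration by parts bounds this by
$$\frac2N\int_{|v|\le|x_1|}|\partial_yb(x_2,y+v)|\,dv,$$
whose norm is at most $C_BN^{-1}|x_1|^{1/q}$ by Young's inequality. Thus the region $|x_1|\le N\log N$ contributes $O(N^{2-q}\log^2N)=o(1)$ to $\|A\otimes B\|_*^q$.

In the region $|x_1|>N\log N$, the fixed function $U(\alpha\otimes B)$ contributes $o(1)$. The remaining term is
$$\frac1N\int\rho(v)\,\Sigma(x_2,y+\tau x_1v)\,dv,\qquad \Sigma(x_2,y)=\sum_jb(x_2,y+x_1t_j^\nu).\tag{4.1}$$
The shifts in $\Sigma$ are $L$-separated, where $L=c_\alpha\log N$. Cut $b$ into its restrictions to the strips $|y-mL|<L/2$, $m\in\mathbb Z$. The shifts of any one piece have disjoint supports, and the sum of the norms of the pieces tends to $\|b\|_q$. Hence $\|\Sigma\|_q\le2N^{1/q}\|b\|_q$ for large $N$, uniformly in this region.

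The spectrum of $\Sigma$ in $y$ lies in $1\le|r|\le2$. So $\Sigma=\partial_y(\kappa*_y\Sigma)$ for a fixed Schwartz function $\kappa$. Estimating (4.1) directly, and also after integrating by parts in $v$, we find that its norm is at most $CN^{-1}(1+\tau|x_1|)^{-1}\|\Sigma\|_q$. The integral of the $q$-th power over $x_1$ is therefore at most
$$CN^{1-q}\tau^{-1}\|b\|_q^q=C\lambda^q\|B\|_*^q .$$
The first inequality in 3 has the same proof, with $b=k$ and no variable $x_2$. ∎

**Proof of Theorem 4.1** Let first $n=3$. For $m=0,1,\dots$ we construct:

- pairwise disjoint open sets $O_i\subset(-1,1)$, $0\le i<2^m$;
- probability densities $\alpha_i\in C_c^\infty(O_i)$;
- a real $h_m\in C_c^\infty(-1,1)$ equal to $i2^{-m}$ on $O_i$.

We construct a second system $\tilde O_i,\beta_i,\tilde h_m$ of the same kind, and put
$$D_m=\sum_{i=0}^{2^m-2}\alpha_i\otimes(\beta_{i+1}-\beta_i).\tag{4.2}$$
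It follows that
$$\iint D_m(t)\big(\tilde h_m(t_2)-h_m(t_1)\big)dt=1-2^{-m},\qquad |\tilde h_m(t_2)-h_m(t_1)|\le2^{-m}\ \text{ on }\operatorname{supp}D_m.\tag{4.3}$$
Let $V(\alpha)=(\sum_i\|\alpha_i-\alpha_{i-1}\|_*^q)^{1/q}$, where the list is extended by zero at both ends, and define $V(\beta)$ likewise. In (4.2), the $*$-norms of the coefficients of the $\alpha_i$ have $\ell^q$ norm at most $V(\beta)$. After summation by parts, those of the coefficients of the $\beta_i$ have $\ell^q$ norm at most $3V(\alpha)$.

Start with $h_0=\tilde h_0=0$ and arbitrary densities. To pass from $m$ to $m+1$, put $\lambda_m=2^{-3m/(4q)}$ and proceed as follows.

1. Write every entry of both lists twice in succession. This changes neither $V$ nor the sum (4.2) formed from the lists.
2. For each $i$ in turn, apply Lemma 4.2 to $O_i,\alpha_i,\lambda_m$ with a large $N$. Replace the two copies of $\alpha_i$ by $\alpha_N^0,\alpha_N^1$, and add $2^{-m-1}\chi_N$ to $h_m$. The two new open sets are the interiors of $O_i\cap\{\chi_N=\nu\}$, $\nu=0,1$.
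3. Do the same for the second system.

The added functions $\chi_N$ have disjoint supports. By (2.3),
$$\|h_{m+1}-h_m\|_\infty\le2^{-m-1},\qquad \|h_{m+1}-h_m\|_W\le C2^{-m}2^{m/p}\lambda_m^{-1}=C2^{-m/(4q)} .$$
So $h_m\to h$ and $\tilde h_m\to\tilde h$, uniformly and in $W$.

If each $N$ is large enough, every entry moves by at most $C\lambda_m$ in $\|\cdot\|_*$. Then $V$ increases by at most $C2^{m/q}\lambda_m=C2^{m/(4q)}$. Summing over the earlier stages, we have $V(\alpha),V(\beta)\le C2^{m/(4q)}$ throughout stage $m$.

One replacement in step 2 changes the current sum $D$ by
$$\Delta_N=(\alpha_N^0-\alpha_i)\otimes B^0+(\alpha_N^1-\alpha_i)\otimes B^1,$$
where $B^0,B^1$ are the coefficients of the two entries. By Lemma 4.2, $U\Delta_N$ is bounded in $L^q$ and tends to $0$ pointwise. The Brezis–Lieb lemma [23] gives
$$\|D+\Delta_N\|_*^q=\|D\|_*^q+\|\Delta_N\|_*^q+o(1)\le\|D\|_*^q+C\lambda_m^q\big(\|B^0\|_*^q+\|B^1\|_*^q\big)+o(1).$$
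The same holds in step 3, since $\|\cdot\|_*$ is symmetric in the two variables. Choose the successive $N$ so that the errors at stage $m$ have sum at most $2^{-m}$. Then
$$\|D_{m+1}\|_*^q\le\|D_m\|_*^q+C\lambda_m^q2^{m/4}+2^{-m}\le\|D_m\|_*^q+C2^{-m/2}.$$
Hence a subsequence of $UD_m$ converges weakly to some $G\in L^q(\mathbb R^3)$. By (4.3), the spectrum of $G$ lies in
$$\{(rt_1,rt_2,r):\ 1\le|r|\le2,\ |t_1|,|t_2|\le1,\ h(t_1)=\tilde h(t_2)\}.$$

Take a real even test function $\Phi$, supported in $\xi_3\ne0$ and equal to $1$ where $1\le|\xi_3|\le2$ and $|\xi_1|,|\xi_2|\le2$. Define
$$\hat f(\xi)=\Phi(\xi)\big(\tilde h(\xi_2/\xi_3)-h(\xi_1/\xi_3)\big),$$
and define $f_m$ in the same way from $h_m,\tilde h_m$.

By (2.1) and a partition of unity, $\Phi(\xi)u(\xi_1/\xi_3)$ is a finite sum of fixed $C_c^\infty$ multiples of functions $\widehat{Eu}(a\xi_1,a\xi_3)\eta(\xi_2)$, with $\eta$ a test function. By Lemma 2.2, its inverse Fourier transform has $L^p$ norm at most $C\|u\|_W$. The same holds with $\xi_1,\xi_2$ interchanged. Thus $f_m\to f$ in $L^p$, and (4.3) gives
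$$\int fG=\lim\int f_m\,UD_m=\lim\,(1-2^{-m})\int\psi>0 .$$
On the other hand, $\hat f$ vanishes on every line through the origin that meets the spectrum of $G$. For $n>3$, both properties persist if we tensor $f$ and $G$ with the same nonzero function on $\mathbb R^{n-3}$ whose Fourier transform is a real even test function.

Finally, the set $\{\hat f\ne0\}$ is open, bounded and symmetric. Let $\hat g$ be a sum, convergent in the Schwartz space, of nonnegative even test functions supported in this set, chosen so that $\hat g$ is positive throughout it. Then $\hat f$ and $\hat g$ have the same zeros, and $f,g$ are real. Every dilate of each summand is supported away from the spectrum of $G$. Therefore $\int g^a_b\,G=0$ for all $a,b$, and $f\notin T[g]$. ∎

Theorem 4.1 does not decide whether, for $n\ge3$, the zeros of $\hat g$ still determine when $T[g]$ is the whole space.
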